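\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}

\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Porcupine Neural Networks:\\ A Short Proof that (Almost) All Local Optima are Global}
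\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Porcupine Neural Network (PNN) is a two-layer relu network in which each weight vector moves along a prescribed line. The main theorem of Feizi, Javadi, Zhang and Tse says that a local optimum of the Gaussian population risk is global once enough lines carry weights of both orientations. In this paper, we derive it in a few lines from the identity $\mathrm{relu}(z)-\mathrm{relu}(-z)=z$. The argument evaluates no integral, and it applies to any inputs and outputs with finite second moments. The Schur complement formula for the optimal Gaussian risk then follows from a single one-dimensional integral. Moreover, we settle what ``enough lines'' must mean. The original statement asks for $d$ lines in $\reals^d$, while its proof uses that they span. We show that the statement is false without this condition.
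\end{abstract}

\section{Introduction}
The population risk of a two-layer relu network can have bad local optima, even for Gaussian inputs and outputs produced by a network of the same size \cite{safran}. Feizi, Javadi, Zhang and Tse \cite{pnn,pnn2} proposed to tame this landscape by confining each weight vector to a fixed line in $\reals^d$, and called the resulting models {\it Porcupine Neural Networks (PNNs)}. Call a line {\it mixed} if it carries two weight vectors pointing in opposite directions. Their main result states that a local optimum with at least $d$ mixed lines is global. It appears as \cite[Theorem 7]{pnn} for outputs that the PNN can realize, and as \cite[Theorem 9]{pnn}, together with a formula for the optimal risk, for outputs generated by another network.

The original proof starts from the second moment matrix of a Gaussian vector truncated to a wedge. From this matrix it derives closed forms for the risk and for its gradient, and then it solves the stationarity equations. The mismatched case also rests on the positive semidefiniteness of a kernel matrix, which is obtained from a theorem on entrywise matrix functions.

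In this paper, we remove all of these steps from the proof of global optimality. At a local optimum, the residual is orthogonal to every neuron. The difference of two opposite neurons is a linear function, so the mixed lines make the residual orthogonal to linear functions. Reversing a neuron changes it only by a linear function. Thus the residual is orthogonal to every function the PNN can realize, and Pythagoras' theorem finishes the proof (Theorem \ref{thm:main}). The Gaussian distribution is needed only to express the optimal risk in closed form (Theorem \ref{thm:value}).

One hypothesis has to be made explicit. The proof in \cite[Section 11.9]{pnn} takes $d$ distinct lines to be linearly independent. This is true for $d\leq 2$, for coordinate axes, and almost surely for uniformly random lines, but not in general. No proof can dispense with it: Example \ref{ex:bad} gives a bad local optimum in $\reals^3$ with three coplanar mixed lines. We therefore prove the theorem under a spanning condition, which covers every case that the original argument covers, and we show that this condition is sharp (Theorem \ref{thm:converse}).

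\subsection{Notation}
Vectors and matrices are set in bold. We write $\bA^t$, $\bA^\dagger$ and $\|\bA\|$ for the transpose, the pseudo inverse and the spectral norm of $\bA$, and $\psi[\bA]$ for the result of applying a function $\psi$ to each entry. The relu function is $\phi(z)=\max(z,0)$. Two random variables are orthogonal if their product has mean zero.

\section{Porcupine Neural Networks}\label{sec:pnn}
Fix distinct lines $\cL=\{L_1,\dots,L_r\}$ through the origin of $\reals^d$, and a unit vector $\bu_i$ on each $L_i$. Each of $k$ neurons is assigned to a line by a surjective map $g:\{1,\dots,k\}\to\{1,\dots,r\}$. A weight matrix $\bW=(\bw_1,\dots,\bw_k)$ is {\it feasible} if $\bw_j\in L_{g(j)}$ for all $j$. Given a random input $\bx\in\reals^d$ and output $y\in\reals$ with finite second moments, the PNN optimization is
\begin{align}\label{opt}
\min_{\bW\ \text{feasible}}\ L(\bW):=\EE\left[\left(y-h(\bx;\bW)\right)^2\right],\qquad\text{where}\quad h(\bx;\bW):=\sum_{j=1}^k\phi(\bw_j^t\bx).
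\end{align}
It is {\it matched} if $y=h(\bx;\bW^*)$ for some feasible $\bW^*$, and {\it mismatched} otherwise.

A {\it region} is the set of feasible $\bW$ obtained by prescribing the orientation of every weight vector along its line. As in \cite[Section 5]{pnn}, the weight vectors in a region are non-zero. Global optimality always refers to all feasible points, including those with zero weights. The set of mixed lines depends only on the region. In the notation of \cite{pnn}, $L_i$ is mixed exactly when $\mathbf{s}_i\neq\pm\mathbf{1}$.

\begin{definition}
A region is spanning if every line of $\cL$ lies in the linear span of its mixed lines.
\end{definition}

\section{Related Work}
The closest work is reference \cite{pnn}, whose conference version is \cite{pnn2}. The idea of combining the stationarity conditions of two opposite neurons is taken from there. We are not aware of a different proof of its theorem, or of an earlier correction to the statement.

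The other ingredients are also known individually. Reference \cite{haeffele} obtains optimality conditions for positively homogeneous networks by rescaling their components. Reference \cite{kawaguchi} shows, for empirical risks, that a differentiable critical point is optimal over the span of the partial derivatives of the model. Lemma \ref{lem:local} is the elementary least squares form of this principle. Reference \cite{zhou} splits the relu into a linear part and an absolute value. Reference \cite{zimmermann} uses the same splitting, and a formulation in terms of the residual, to show that a trained linear skip connection removes bad local optima for planar ground-truth networks with positive output weights. Our contribution is to observe that the mixed lines already act as such a skip connection, and that for PNNs this alone gives global optimality, whatever the data distribution.

The Gaussian moment in Lemma \ref{lem:kernel} is classical \cite{nabeya} and is equivalent to the arc-cosine kernel formula of \cite{cho}. A derivation in polar coordinates appears in \cite{wellner}. We prove both lemmas below, so none of our proofs relies on a cited result.

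\section{Population Risk Landscapes of PNNs}
In this section, we first treat spanning regions for arbitrary data. Then we compute the optimal risk for Gaussian inputs. Finally, we turn to the remaining regions.

\subsection{Local Optima in Spanning Regions}
The following theorem handles the matched and mismatched cases together.

\begin{theorem}\label{thm:main}
Let $(\bx,y)$ have any joint distribution with finite second moments. If $\bW$ is a local optimizer of \eqref{opt} in a spanning region, then every feasible $\bW'$ satisfies
\begin{align}\label{eq:pyth}
L(\bW')=L(\bW)+\EE\left[\left(h(\bx;\bW')-h(\bx;\bW)\right)^2\right].
\end{align}
In particular, $\bW$ is a global optimizer.
\end{theorem}
\begin{proof}
Given in Section \ref{pf:main}.
\end{proof}

\begin{corollary}\label{cor:d}
A local optimizer in a region with $d$ linearly independent mixed lines is global. In particular, if every $d$ lines of $\cL$ are linearly independent, then any $d$ mixed lines suffice.
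\end{corollary}

For $\bx\sim\cN(0,\bI)$, Corollary \ref{cor:d} gives the global optimality assertions of Theorems 7 and 9 of \cite{pnn}, including their special cases for scalar and degree-one PNNs. Since $(\bx,y)$ may be uniform on a finite sample, it applies to the empirical risk as well.

\subsection{The Optimal Risk of Mismatched PNNs}
Next, suppose that
\begin{align}\label{eq:teacher}
\bx\sim\cN(0,\bI),\qquad y=\sum_{j=1}^{k^*}\phi\left((\bw_j^*)^t\bx\right),
\end{align}
where the $\bw_j^*$ lie on arbitrary lines with unit vectors $\bu_1^*,\dots,\bu_{r^*}^*$. Let $q_i^*$ be the sum of the norms of the $\bw_j^*$ on the $i$-th of these lines, and let $\bK$ be the Gram matrix of $\bu_1,\dots,\bu_r,\bu_1^*,\dots,\bu_{r^*}^*$. Put
\begin{align*}
\psi(s):=s+\frac{2}{\pi}\left(\sqrt{1-s^2}-s\cos^{-1}(s)\right),\qquad
\psi[\bK]=\begin{pmatrix}\bA&\bB\\ \bB^t&\bC\end{pmatrix},
\end{align*}
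where $\bA$ is $r\times r$. The generalized Schur complement $\bC-\bB^t\bA^\dagger\bB$ is the matrix written $\psi[\bK]/\psi[\bK_{\cL}]$ in \cite{pnn}. The next theorem is the remaining part of \cite[Theorem 9]{pnn}. As there, the lines of $\cL$ are assumed to span $\reals^d$.

\begin{theorem}\label{thm:value}
Assume \eqref{eq:teacher} and let $\cL$ span $\reals^d$. Every local optimizer $\bW$ in a spanning region has
\begin{align}\label{eq:value}
L(\bW)=\frac14(\bq^*)^t\left(\bC-\bB^t\bA^\dagger\bB\right)\bq^*\leq\frac14\|\bq^*\|^2\left\|\bC-\bB^t\bA^\dagger\bB\right\|.
\end{align}
\end{theorem}
\begin{proof}
Given in Section \ref{pf:value}.
\end{proof}

\subsection{Local Optima in Other Regions}
This section is not needed for Theorems \ref{thm:main} and \ref{thm:value}. Its purpose is to justify their hypothesis. We begin with a counterexample to the literal statement of \cite[Theorem 7]{pnn}.

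\begin{example}\label{ex:bad}
\upshape Let $d=3$ and $\bx\sim\cN(0,\bI)$. Take $\bu_1,\bu_2,\bu_3$ at mutual angles $2\pi/3$ in the plane $x_3=0$, take $\bu_4=(0,0,1)^t$, and assign two neurons to each line. Let $m=\sum_{i\leq3}|\bu_i^t\bx|$. By symmetry, $\lambda:=\EE[m\,|\bu_i^t\bx|]$ is the same for $i=1,2,3$. Since $\lambda\geq1$, the number $\gamma:=\pi\lambda-6/\pi$ is positive. Consider the matched problem $y=h(\bx;\bW^*)$ and the point $\bW$ given by
\begin{align*}
\bW^*&=\left(\pm\bu_1,\ \pm\bu_2,\ \pm\bu_3,\ 2\bu_4,\ -\gamma\bu_4\right),\\
\bW&=\left(\pm2\bu_1,\ \pm2\bu_2,\ \pm2\bu_3,\ (1-\tfrac3\pi)\bu_4,\ (1-\tfrac3\pi)\bu_4\right),
\end{align*}
where each $\pm$ stands for a pair of neurons. The residual at $\bW$ is $e=\frac6\pi\phi(x_3)+\gamma\phi(-x_3)-m$, which is even in $(x_1,x_2)$. For $i\leq3$, independence gives $\EE[|\bu_i^t\bx|\,\phi(\pm x_3)]=1/\pi$. Hence
\begin{align*}
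\EE[e\,\phi(x_3)]=\frac3\pi-\frac3\pi=0,\qquad
2\,\EE[e\,\phi(\pm\bu_i^t\bx)]=\EE[e\,|\bu_i^t\bx|]=\frac{6/\pi+\gamma}{\pi}-\lambda=0.
\end{align*}
By Lemma \ref{lem:local}, $\bW$ is a local optimizer. It has $d=3$ mixed lines, and yet $L(\bW)>0=L(\bW^*)$.
\end{example}

The same phenomenon occurs in every region that is not spanning.

\begin{theorem}\label{thm:converse}
Let $\bx\sim\cN(0,\bI)$, and let $R$ be a region that is not spanning. There is an output \eqref{eq:teacher}, with weights on the lines of $\cL$, for which $R$ contains a local optimizer of positive risk. If each line has at least two neurons, this output can be chosen matched, so that the local optimizer is not global.
\end{theorem}
\begin{proof}
Given in Section \ref{pf:converse}.
\end{proof}

For such an output we have $\bA=\bB=\bC$, so \eqref{eq:value} would predict zero risk. Thus the formula of Theorem \ref{thm:value} extends to no other region. Moreover, with at least two neurons per line, a region is free of bad local optima for all matched outputs if and only if it is spanning.

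\section{Conclusion and Future Work}
The landscape theorem for PNNs rests on two properties of the relu: it is positively homogeneous, and its odd part is linear. Neither the Gaussian input nor the kernel $\psi$ plays a role until one asks for the value of the optimal risk. We have not revisited the approximation results of \cite[Section 7]{pnn}, which estimate that value. A natural next step is to obtain such estimates for the non-Gaussian inputs to which Theorem \ref{thm:main} applies.

\section{Proofs}
\subsection{Preliminary Lemmas}
Only the first of these two lemmas is used for Theorem \ref{thm:main}.

\begin{lemma}\label{lem:local}
A point $\bW$ of a region is a local optimizer if and only if its residual $e:=y-h(\bx;\bW)$ satisfies $\EE[e\,\phi(\bw_j^t\bx)]=0$ for all $j$.
\end{lemma}
\begin{proof}
The feasible points near $\bW$ have weights $(1+\tau_j)\bw_j$ with $|\tau_j|<1$. Their risk is $\EE[(e-\sum_j\tau_j\phi(\bw_j^t\bx))^2]$, a convex quadratic in $(\tau_1,\dots,\tau_k)$. The stated equations say that its linear term vanishes.
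\end{proof}

\begin{lemma}\label{lem:kernel}
If $\bx\sim\cN(0,\bI)$ and $\bu,\bv$ are unit vectors, then $\EE[|\bu^t\bx|\,|\bv^t\bx|]=\psi(\bu^t\bv)$.
\end{lemma}
\begin{proof}
Let $\bu^t\bv=\cos\theta$ with $\theta\in[0,\pi]$. In polar coordinates, $(\bu^t\bx,\bv^t\bx)$ has the law of $(\rho\sin\alpha,\rho\sin(\alpha-\theta))$, where $\alpha$ is a uniform angle independent of $\rho$, and $\EE[\rho^2]=2$. The function $p(\alpha)=\sin\alpha\sin(\alpha-\theta)=\frac12(\cos\theta-\cos(2\alpha-\theta))$ has period $\pi$, and within $[0,\pi]$ it is negative exactly on $(0,\theta)$. So the expectation equals
\begin{align*}
\frac2\pi\left(\int_0^\pi p-2\int_0^\theta p\right)=\frac2\pi\left(\frac\pi2\cos\theta-\theta\cos\theta+\sin\theta\right)=\psi(\cos\theta).
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
Let $e=y-h(\bx;\bW)$, $F(\bw)=\EE[e\,\phi(\bw^t\bx)]$ and $\bb=\EE[e\,\bx]$. Since $\phi(z)-\phi(-z)=z$,
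\begin{align}\label{eq:odd}
F(\bw)-F(-\bw)=\bb^t\bw.
\end{align}
By Lemma \ref{lem:local} and positive homogeneity, $F$ vanishes on the half-line through each $\bw_j$. So it vanishes on at least one half of every line of $\cL$, and on both halves of every mixed line. By \eqref{eq:odd}, $\bb$ is orthogonal to the mixed lines. As the region is spanning, $\bb$ is orthogonal to all lines of $\cL$. By \eqref{eq:odd} again, $F$ vanishes on both halves of every line of $\cL$.

Therefore $\EE[e\,h(\bx;\bW')]=\sum_jF(\bw_j')=0$ for every feasible $\bW'$, including $\bW$ itself. The two terms of
\begin{align*}
y-h(\bx;\bW')=e+\left(h(\bx;\bW)-h(\bx;\bW')\right)
\end{align*}
are thus orthogonal, which gives \eqref{eq:pyth}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:value}}\label{pf:value}
Let $\ba$ and $\ba^*$ be the random vectors with entries $|\bu_i^t\bx|$ and $|(\bu_i^*)^t\bx|$. By Lemma \ref{lem:kernel}, their joint second moment matrix is $\psi[\bK]$. Their entries are even in $\bx$, and hence orthogonal to the entries of $\bx$. Put $q_i=\sum_{j:g(j)=i}\|\bw_j\|$ and $\bz=\sum_j\bw_j^*-\sum_j\bw_j$. Since $2\phi(z)=z+|z|$,
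\begin{align}\label{eq:split}
2e=\bz^t\bx+(\bq^*)^t\ba^*-\bq^t\ba.
\end{align}
In Section \ref{pf:main}, we saw that $\bb$ is orthogonal to all lines of $\cL$, which now span $\reals^d$. So $\EE[e\,\bx]=0$. Also $\EE[e\,\ba]=0$, since its entries are $F(\bu_i)+F(-\bu_i)$. By \eqref{eq:split}, these two equations read $\bz=0$ and $\bA\bq=\bB\bq^*$. Hence
\begin{align*}
4L(\bW)=(\bq^*)^t\bC\bq^*-2\bq^t\bB\bq^*+\bq^t\bA\bq=(\bq^*)^t\bC\bq^*-\bq^t\bA\bq.
\end{align*}
Finally, $\bq^t\bA\bq=(\bA\bq)^t\bA^\dagger(\bA\bq)=(\bq^*)^t\bB^t\bA^\dagger\bB\bq^*$. This is the equality in \eqref{eq:value}, and the inequality follows from the definition of the spectral norm.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:converse}}\label{pf:converse}
Pick $(\bv_1,\dots,\bv_k)\in R$, numbered so that $\bv_1$ is outside the span of the mixed lines. Let $f_j=\phi(\bv_j^t\bx)$ and $f=\phi(-\bv_1^t\bx)$.

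First, we show that $f$ is not a linear combination of $f_1,\dots,f_k$. If it were, then $\bv_1^t\bx=f_1-f$ would be one too. Grouping the neurons by lines, we would get
\begin{align*}
\bv_1^t\bx=\sum_{i=1}^r\left(\alpha_i|\bu_i^t\bx|+\beta_i\bu_i^t\bx\right),\qquad\text{with }\beta_i=\pm\alpha_i\text{ whenever $L_i$ is not mixed}.
\end{align*}
This holds almost surely, and so everywhere by continuity. Since the lines are distinct, each hyperplane $\bu_i^t\bx=0$ contains a point lying on none of the others. Differentiability at that point forces $\alpha_i=0$. Then $\bv_1=\sum_i\beta_i\bu_i$ involves only mixed lines, a contradiction.

Next, let $\sum_jc_jf_j$ be the orthogonal projection of $f$ onto the span of the $f_j$. Choose $\epsilon>0$ with $\epsilon|c_j|<1$ for all $j$, and set
\begin{align*}
y=\sum_jf_j+\epsilon f,\qquad \bw_j=(1+\epsilon c_j)\bv_j.
\end{align*}
Then $\bW\in R$, and its residual $\epsilon(f-\sum_jc_jf_j)$ is non-zero and orthogonal to every $f_j$. By Lemma \ref{lem:local}, $\bW$ is a local optimizer of positive risk.

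Finally, suppose the line of $\bv_1$ has a second neuron, say with weight $\bv_2$. This line is not mixed, so $\bv_2$ is a positive multiple of $\bv_1$. Thus $y=h(\bx;\bW^*)$ for the feasible point $\bW^*=(-\epsilon\bv_1,\ \bv_1+\bv_2,\ \bv_3,\dots,\bv_k)$.\hfill$\blacksquare$

\end{document}
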